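# BEYOND FIRST EMERGENCE: LABEL INFLUENCE COMPOUNDS ACROSS FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network initialized at scale $\epsilon$ learns its first feature, label influence has order $L=\log(1/\epsilon)$. Under gradient flow this is a timing effect, and it has the same order at later transitions of a diagonal model. We prove that discrete training behaves differently. We study networks of any depth and width that learn $n$ features in sequence through slowly moving shared weights. For almost every sufficiently small step size, under gradient descent or reshuffled SGD, each transition multiplies influence by a further factor of order $L$. The $j$-th label to be learned has influence of order $L^{k-j+1}$ at transition $k$ and $L^{n-j+1}$ at convergence. Gradient flow on the same network has bounded influence at convergence. Exact linear influence predicts the converged response to label noise of size $\sigma$ if and only if $\sigma L^n\to0$. Larger perturbations resample the later transitions independently, even with the initialization and data order held fixed. We identify the limiting law and the optimal error of Lipschitz forecasts at each scale.

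## 1 INTRODUCTION

Consider a network that learns several features one after another and then converges. We rerun training with the same initialization and data order but slightly different labels. Exact differentiation through training predicts the new network if the change is small enough (Ilyas & Engstrom, 2025). We ask how small the change must be, and how the answer depends on the number of features learned.

Anonymous (2027) answers this at the first transition. The waiting time is $L$ divided by a label-dependent rate, so a label change of size $1/L$ moves the transition by order one. That work finds the same scale at every transition of a diagonal gradient flow. It also shows that the large term cancels when runs are compared at equal progress. This suggests that emergence makes the time of learning sensitive while leaving its outcome stable.

We show that this picture fails for discrete training. The weights left by a transition depend on where it falls relative to the grid of updates. Those weights set the growth rate of the next feature, and that rate acts over another wait of length $L$. For full-batch training, the emergence times and the converged prediction take the form

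$$T_k=L\,\tau_k(y,T_1,\dots,T_{k-1})+O(1),\qquad f_\infty=\Phi(y,T_1,\dots,T_n)+o(1),\tag{1}$$

where $\tau_k$ and $\Phi$ are periodic in each time argument. The training map therefore resembles the nested oscillation $\sin(L\sin(\cdots L\sin(Ly)))$. Its derivative has order $L^n$, although all $n$ features are learned within $O(L)$ epochs.

We prove (1) with two label derivatives and show that none of the oscillations is degenerate. The assumptions concern only the network at initialization. Convergence and the sequence of plateaus are part of the conclusion.

## 2 THE TRAINING MAP AND ITS COUNTERFACTUALS

Let $n\ge2$ and $\theta=(w,z_1,\dots,z_n)$. The weights $w$ are shared, and the vector $z_j$ represents example $j$. The training outputs and initialization are

$$F_j(\theta)=\alpha\,\psi_j(w,z_j),\qquad w(0)=w_0,\qquad z_j(0)=\epsilon\xi_j.\tag{2}$$

Here $\alpha>0$ is a fixed output multiplier. Each $\psi_j$ is real analytic near $(w_0,0)$, with

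$$\psi_j(w,z)=\tfrac12z^\top H_j(w)z+O(|z|^3).$$

Let $\kappa_j(w)$ be the largest eigenvalue of the symmetric matrix $H_j(w)$. Labels range over a compact box $Y\subset(0,\infty)^n$ with nonempty interior. Negative labels are covered by changing the sign of $\psi_j$. We assume:

- **(A1)** $\kappa_j(w_0)$ is positive and simple, with a unit eigenvector $v_j$ such that $\langle v_j,\xi_j\rangle>0$.
- **(A2)** $y_1\kappa_1(w_0)>\dots>y_n\kappa_n(w_0)$ on $Y$.
- **(A3)** $\langle\nabla\kappa_k(w_0),\nabla\kappa_{k+1}(w_0)\rangle\ne0$ for $k<n$.

The first two conditions exclude ties. The third says that consecutive features interact through the shared weights.

**Architectures covered.** Let $N_w$ be a bias-free feedforward network of any depth and width, with analytic activations vanishing at zero. For orthonormal inputs $x_1,\dots,x_n\in\mathbb R^n$, the model includes:

1. $\alpha N_w(\phi(Wx))$ with an even analytic activation $\phi$, $\phi(0)=0$, and $z_j=Wx_j$;
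2. a SwiGLU first layer, $\alpha N_w(\mathrm{swish}(Wx)\odot W'x)$, with $z_j=(Wx_j,W'x_j)$;
3. $F_j=\alpha\langle z_j^{\rm out},N_w(z_j^{\rm in})\rangle$, such as a tanh network with an embedding and a readout for each item.

In these cases all the $\kappa_j$ coincide and are homogeneous of degree one in each weight matrix of $N_w$. Euler's identity gives $\nabla\kappa_j\ne0$, so (A3) follows from (A1).

**Training.** A step on a batch $B$ is

$$\theta\leftarrow\theta-h\sum_{j\in B}\nabla\tfrac12(F_j-y_j)^2.$$

Epoch $t$ processes an ordered partition $\omega_t$ of the examples into batches. The sequence $\omega=(\omega_t)_{t\in\mathbb Z}$ is stationary and ergodic. This covers full-batch gradient descent (GD), a fixed cyclic order, and random reshuffling. Nominal and perturbed runs use the same realization of $\omega$.

**Observations.** Let $t_k$ be the first epoch at which the nominal run has $F_k\ge y_k/2$. We observe $F_k$ at $t_k$, which is held fixed under perturbation. We also observe a converged test value $f_\infty(y)=f(\theta_\infty(y))$, where $f$ is of either of two kinds.

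- **(T1)** $f$ is an analytic function of $w$ with $\langle\nabla f,\nabla\kappa_n\rangle(w_0)\ne0$.
- **(T2)** All $\psi_j$ equal $\psi$, and $f=\alpha\psi(w,\sum_j\beta_jz_j)$ with $|\beta|<1$. This is the prediction at the fresh input $\sum_j\beta_jx_j$. Writing $\psi(w,sv_1)=\sum_qb_q(w)s^q$, we require $\langle\nabla(b_q/\kappa_1^{q/2}),\nabla\kappa_1\rangle(w_0)\ne0$ for some $q\ge3$.

In case (T2), "almost every $(\alpha,h)$" means almost every $(\alpha,h,\beta)$. Its condition holds for every two-layer network of type 1 with nonquadratic $\phi$. There, $b_q$ and $\kappa_1$ are multiples of the same output weight.

For a scalar observation, let $A$ be its exact label gradient. Let $\Delta$ be its change when $y$ becomes $y'=y+\sigma Z$, with $Z\sim N(0,I_n)$ and $\sigma\to0$. The relative error of linear influence is

$$\mathcal E(y)=\left(\frac{\mathbb E_Z[(\Delta-\sigma\langle A,Z\rangle)^2;\ y'\in Y]}{\mathbb E_Z[\Delta^2;\ y'\in Y]}\right)^{1/2}.\tag{3}$$

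The derivative of an oscillating function has zeros, so lower bounds must concern typical labels. We take $y$ uniform on $Y$. We write $D\asymp L^m$ if $|D|\le CL^m$ uniformly and $L^m/|D|$ is bounded in probability. Everything except $\epsilon$ and $\sigma$ is fixed in the limits.

## 3 A CHAIN OF EMERGENCE CLOCKS

**Theorem 1 (Compounding of influence).** *Assume (A1)–(A3). There are $\alpha_0,\eta_0>0$ such that the following holds for Lebesgue-almost every $(\alpha,h)$ with*

$$\alpha>\alpha_0,\qquad0<h<\eta_0/\alpha,\tag{4}$$

*and almost every order $\omega$. For small $\epsilon$ and every $y\in Y$, training converges to zero loss, with $t_1<\dots<t_n=O(L)$. For $j\le k$,*

$$\frac{\partial F_k(t_k)}{\partial y_j}\asymp L^{k-j+1},\qquad\frac{\partial f_\infty}{\partial y_j}\asymp L^{n-j+1}.\tag{5}$$

*At transition $k$, $\mathcal E\to0$ in probability if and only if $\sigma L^k\to0$. At convergence, $\mathcal E\to0$ in probability if and only if $\sigma L^n\to0$.*

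*For gradient flow on the same network, the two derivatives in (5) are uniformly $O(L)$ and $O(1)$, respectively.*

For the flow, an epoch means a time interval of length $1/\alpha$.

To state the underlying structure, we need a notion of phase that also records the data order. Let $\Omega$ be the compact space of two-sided order sequences, and put $\omega^+_t=\omega_{t+1}$. Let $\mathbb S$ be the quotient of $\Omega\times\mathbb R$ by $(\omega,T+1)\sim(\omega^+,T)$. The *phase* of time $T$ is its class $\rho=[\omega,T]$, and $\partial_\rho$ denotes differentiation in $T$. Let $\nu$ be the law of $[\omega,T]$ when $T$ is independent of $\omega$ and uniform on $[0,1)$. For full-batch GD, the phase is $T\bmod1$ and $\nu$ is uniform.

A function of real parameters and phases is *regular* if it is analytic in the parameters and times for fixed orders, and it and all these derivatives are jointly continuous.

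**Theorem 2 (Nested clocks).** *Assume (A1), (A2) and (4). There are regular functions $\tau_k,\chi_k,\Theta$, independent of $\epsilon$, with $0<\tau_1<\dots<\tau_n$ and the following property. For any order $\omega$, define recursively*

$$T_k=L\tau_k(y,\rho_1,\dots,\rho_{k-1})+\chi_k(y,\rho_1,\dots,\rho_{k-1}),\qquad\rho_k=[\omega,T_k].\tag{6}$$

*Then $t_k=T_k+O(1)$ and, for some $c>0$,*

$$\theta_\infty(y)=\Theta(y,\rho_1(y),\dots,\rho_n(y))+O(\epsilon^c)\quad\text{in }C^2(Y).\tag{7}$$

We write $\Phi=f\circ\Theta$ and $\rho_{<k}=(\rho_1,\dots,\rho_{k-1})$.

**Proof mechanism.** Each plateau is a manifold of stationary points. Under gradient flow, the curve leaving a plateau point is a single trajectory with a single endpoint. Under discrete training, the curve carries a family of orbits indexed by phase, and their endpoints can differ. The gain from one clock to the next is $L\,\partial_{\rho_k}\tau_{k+1}$.

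The main difficulty is to show that this gain is nonzero at small steps, since it vanishes for the flow. We expand in $\alpha^{-1/2}$. The leading coefficient is the inner product in (A3) times the derivative of a periodic function that is the same for every architecture. We continue that function analytically to a larger step size, where a one-dimensional orbit meets a critical point. There, six terms of a series show that it is nonconstant. The proofs are in Appendices A–E.

**An explicit instance.** Take the single neuron $\alpha w(1-\cos\langle z,x\rangle)$, with $w_0=1$, $z(0)=\epsilon\mathbf1$, the coordinate vectors as inputs, and $y_1>\dots>y_n>0$. All the assumptions hold. This model has $n+1$ parameters. Its converged prediction at almost every input in the unit ball has label gradient of order $L^n$ under GD, and bounded label gradient under gradient flow.

## 4 WHAT COMPOUNDING IMPLIES

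**Attribution follows learning order.** By (5), each label is more influential than the next by a factor of order $L$. This ranking is shared by all the test values above. Matching progress cannot remove it, because both runs have converged.

**Endpoint curvature misses the effect.** Let $J=D_\theta F(\theta_\infty)$. Differentiating $F(\theta_\infty(y))=y$ gives $J\,D_y\theta_\infty=I$. By (10) below, $J$ has a bounded right inverse. Hence the component of the response orthogonal to $\ker J$ is bounded. That component is the classical influence function (Koh & Liang, 2017), computed with a pseudoinverse. The entire divergent part lies in the null space of the Hessian.

**Small changes resample the run.** Above the linear scale, the perturbed run loses the phases of the nominal run, starting with the last.

**Theorem 3 (Resampling).** *Under the hypotheses of Theorem 1, suppose $\sigma L^k\to\infty$ and $\sigma L^{k-1}\to0$, where $1\le k\le n$. Let $U_i,U_i'$ be independent phases with law $\nu$, independent of $y$. Then*

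$$\big(y,f_\infty(y),f_\infty(y+\sigma Z)\big)\Longrightarrow\big(y,\ \Phi(y,U),\ \Phi(y,U_{<k},U_k',\dots,U_n')\big).\tag{8}$$

*The variances $\mathcal V_k=\mathbb E\operatorname{Var}(\Phi(y,U)\mid y,U_{<k})$ satisfy $\mathcal V_1\ge\dots\ge\mathcal V_n>0$.*

For $1/L\ll\sigma\ll1$, the two limiting predictions are independent given $y$. This holds for full-batch GD, where training involves no randomness.

## 5 LIMITS ON FORECASTING A LABEL CHANGE

The obstruction applies to nonlinear forecasts as well. The forecasts below may depend arbitrarily on the network, initialization and realized data order. They may also be fitted to any number of retrainings.

**Corollary 4 (Optimal Lipschitz forecasts).** *Under the hypotheses of Theorem 1, let $1\le k\le n$. If $\hat f_\epsilon:Y\to\mathbb R$ has Lipschitz constant $o(L^k)$, then*

$$\liminf_{\epsilon\to0}\ \mathbb E\big(f_\infty(y)-\hat f_\epsilon(y)\big)^2\ge\mathcal V_k.$$

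*This bound is attained by forecasts with Lipschitz constant $O(L^{k-1})$.*

Each additional factor of $L$ in resolution recovers one more phase. Among forecasts with Lipschitz constant $o(L)$, the smooth average $\int\Phi(y,\rho)\,d\nu^n(\rho)$ is asymptotically optimal, so knowing the seed does not help.

## 6 CORRELATED FEATURES IN A DIAGONAL NETWORK

Exact orthogonality is not necessary. Regard $F(\theta)$ as the coefficient vector of a regression with design $X\in\mathbb R^{N\times n}$ and targets $\mathbf t$. Up to a constant, the loss $|XF-\mathbf t|^2/(2N)$ equals

$$\tfrac12F^\top GF-y^\top F,\qquad G=X^\top X/N,\quad y=X^\top\mathbf t/N.$$

For $\psi_j(w,z)=wz^2$ with frozen $w>0$, its gradient flow is the diagonal model of Anonymous (2027), where influence has order $L$ at each transition.

**Proposition 5 (An open set of designs).** *Assume (A1)–(A3) and train all parameters by full-batch GD. For almost every $(\alpha,h)$ in (4), there is a neighborhood of $I$ such that, for every $G$ in it, Theorems 1–3 hold for the coefficients $F_k$ and for test values of kind (T1).*

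Training one shared scalar by discrete steps thus changes the order at transition $k$ from $L$ to $L^k$. Standard Gaussian designs qualify with probability tending to one as $N\to\infty$.

## 7 RELATION TO EARLIER WORK AND SCOPE

The closest work is Anonymous (2027). The label-dependent clock, the real-phase family of GD orbits, and the relative-error criterion come from that paper. It does not treat converged influence under discrete training or the feedback of one phase on later clocks. Lee et al. (2026a) relate influence peaks to stagewise learning. For nominal stagewise dynamics, see Saxe et al. (2014), Pesme & Flammarion (2023), and, for orthogonal inputs, Boursier et al. (2022). The output multiplier is that of Chizat et al. (2019). Here it slows the shared weights, while the features still grow from scale $\epsilon$.

Ilyas & Engstrom (2025) formulate attribution for a single fixed-seed run and require a smooth training map. Mlodozeniec et al. (2025) argue for distributional attribution and identify a null-space term in the unrolled derivative. Theorem 1 gives the order of that term in our setting, and Corollary 4 shows when fixing the seed cannot help. Kwok et al. (2025) and Lee et al. (2026b) document sensitivity and failures of full-run attribution in larger models. We do not claim that our mechanism causes those observations.

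Rigorous chaos results for GD use steps too large to resolve a fine-scale objective (Kong & Tao, 2020) or steps near the convergence threshold (Liang & Montúfar, 2025). Our loss is fixed and analytic, and the step can be arbitrarily small.

Several ingredients are classical. Discretization acts as rapid periodic forcing and splits connecting orbits (Fiedler & Scheurle, 1996). A phase-dependent kick followed by a long passage is the idea behind the separatrix map (Chirikov, 1979). Lemma 7 uses Poincaré's limit formula for an unstable curve; see Cabré et al. (2003) for the general theory. Lemma 10 combines nonstationary phase with Birkhoff's ergodic theorem.

## 8 DISCUSSION

Discrete training converts sensitivity in the time of learning into sensitivity in the learned weights. With several features this conversion compounds. Gradient flow therefore cannot certify data stability in the small-initialization limit.

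The results have definite limits. They need separate feature blocks or a nearly orthogonal design, and a sufficiently large fixed multiplier. They do not cover scalar-output tanh networks with every weight small. A null set of hyperparameters is excluded, and constants depend on $n$, $\alpha$ and $h$. For full-batch GD, the splitting literature suggests that the coefficient of each factor $L$ is exponentially small in $1/(h\alpha)$, so small steps may require very large $L$. Its size under SGD and its relevance at ordinary initialization remain open.

## REFERENCES

Anonymous. Beyond kernel dynamics: Label influence at feature emergence. Submitted to *ICLR*, 2027.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

X. Cabré, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds I, II. *Indiana University Mathematics Journal*, 52(2):283–360, 2003.

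B. V. Chirikov. A universal instability of many-dimensional oscillator systems. *Physics Reports*, 52:263–379, 1979.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

B. Fiedler and J. Scheurle. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Memoirs of the AMS*, 119(570), 1996.

A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. arXiv:2504.16430, 2025.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*, 2020.

D. Kwok, G. S. Altıntaş, C. Raffel, and D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. *ICML*, 2025.

J. H. Lee, M. Smith, M. Adam, and J. Hoogland. Influence dynamics and stagewise data attribution. *ICLR*, 2026a.

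J. Lee, D. Pokhrel, P. N. Khant, V. Lee, et al. MathaMAGICal: Validating trajectory data attribution during capability acquisition. arXiv:2611.19692, 2026b.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

B. Mlodozeniec, I. Reid, S. Power, D. Krueger, M. Erdogdu, R. Turner, and R. Grosse. Distributional training data attribution: What do influence functions sample? arXiv:2506.12965, 2025.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

## A PROOFS FOR A SINGLE TRANSITION

### A.1 COORDINATES AND CONFINEMENT

Put $\delta=\alpha^{-1/2}$ and $\eta=h\alpha$, and measure each $z_j$ in units of $\delta$. Then

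$$F_j=\delta^{-2}\psi_j(w,\delta z_j)=\tfrac12z_j^\top H_j(w)z_j+O(\delta|z_j|^3)$$

is analytic through $\delta=0$. With $r_j=F_j-y_j$, a step becomes

$$z_j\leftarrow z_j-\eta r_j\nabla_zF_j\quad(j\in B),\qquad w\leftarrow w-\eta\delta^2\sum_{j\in B}r_j\nabla_wF_j.\tag{9}$$

Let $Y'\supset Y$ be a bounded open box whose closure is positive and satisfies (A2). The parameters $\pi=(y,\eta,\delta)$ range over the connected open set

$$\mathcal P=Y'\times(0,\eta_0)\times(-\delta_0,\delta_0).$$

We decrease $\eta_0$ and $\delta_0$ finitely many times below, and then set $\alpha_0=\delta_0^{-2}$.

Write $z_j=a_j(v_j+e_j)$ with $e_j\perp v_j$. Since $\nabla_zF_j$ is divisible by $a_j$, the step is analytic in $(w,a,e)$, including at $a_j=0$. It multiplies $a_j$ by an analytic factor. We use $(w,a,e)$ as the state. Each face

$$E_k=\{a_j=0\text{ for }j>k\}$$

is invariant. On $E_k$, the variables $(w,z_1,\dots,z_k)$ evolve independently of the remaining variables and labels.

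Set $d=|w-w_0|+\max_j|e_j|$ and $R_*=1+\sup_{Y'}\max_jy_j$. Choose $a_*$ so that $\kappa_j(w_0)a^2/4\le2R_*$ implies $a\le a_*/2$ for every $j$. For small $d_*$ and $\delta_0$, the following hold when $d\le2d_*$ and $0\le a_j\le2a_*$:

$$\begin{gathered}\tfrac14\kappa_j(w_0)a_j^2\le F_j\le Ca_j^2,\qquad\partial_{a_j}F_j\ge ca_j,\\ ca_j^2\le|\nabla_zF_j|^2\le Ca_j^2,\qquad|\nabla_wF_j|\le Ca_j^2.\end{gathered}\tag{10}$$

Let $v_j+e_j^*(w)$ be the top eigenvector of $H_j(w)$. It is analytic in $w$, and $e_j^*(w_0)=0$. Within this region define the plateau

$$M_k=\{\theta\in E_k:\ r_j=0\ (j\le k),\quad e_j=e_j^*(w)\ (j>k)\}.$$

By (10), its points $m_k(\zeta)$ are parametrized analytically by $\zeta=(w,e_1,\dots,e_k)$. Every step fixes them. At such a point, the epoch multiplier of $a_j$, for $j>k$, is $e^{\lambda_j(w)}$, where

$$\lambda_j(w)=\log\big(1+\eta y_j\kappa_j(w)\big).$$

**Lemma 6 (Confinement).** *There are $d_0,C>0$ such that the following holds for every $\pi\in\mathcal P$ and every order. Start at $\theta_0\in E_k$ with $d\le d_0$, $\sum_{j\le k}|r_j|\le R_*$, and $0<a_j\le a_*$ for $j\le k$. Then the orbit converges to a point of $M_k$. The total variation of $w$ is at most $C\delta^2$, and $d\le C(d(\theta_0)+|\delta|)$ throughout.*

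*Proof.* We argue up to the first step at which $d>d_*$ or some $a_j>a_*$. Steps have length $O(\eta)$, so (10) applies along them. Constants in this proof are independent of $\pi$.

For a step on $B$, put $D=\eta\sum_{j\in B}a_j^2|r_j|$. Move $z_j$ first and then $w$. Taylor's theorem gives

$$|r_j^+|\le|r_j|-c\eta a_j^2|r_j|\mathbf1_{j\in B}+C|w^+-w|,\qquad|w^+-w|\le C\delta^2D.\tag{11}$$

For small $\delta_0$, the sum $\sum_{j\le k}|r_j|$ therefore falls by at least $cD/2$. Thus $\sum D\le C$ over all steps, and $w$ has total variation $O(\delta^2)$. Also $F_j\le2R_*$, so $a_j\le a_*/2$.

Put $\vartheta=d(\theta_0)+|\delta|$. For any $j\in B$, including $j>k$,

$$e_j^+=\frac{(I-\eta r_jH_j(w_0))\,e_j}{1-\eta r_j\kappa_j(w_0)}+O(\eta|r_j|\vartheta).$$

If $r_j\le0$, the spectral gap bounds the linear part on $v_j^\perp$ by $1-c\eta|r_j|$. Then $\max(|e_j|,C_1\vartheta)$ does not increase, for a suitable $C_1$. If $r_j>0$, then $a_j\ge c$, and this maximum grows by a factor of at most $1+CD$. Hence $d\le C\vartheta$. For small $d_0$ and $\delta_0$, the orbit never leaves the region.

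For $j\le k$, a step containing $j$ multiplies $a_j$ by $1-\eta r_j(\kappa_j(w_0)+O(d_*+|\delta|))$. So $a_j$ decreases only when $r_j>0$, and then $a_j^+\ge a_j/2\ge c/2$. Thus $\inf a_j>0$. Since $\sum D<\infty$, the variables $(w,z_1,\dots,z_k)$ converge and their residuals tend to zero.

For $j>k$, the updates of $e_j$ have Lipschitz constant at most $1-c\eta$ on $|e_j|\le d_*$. They converge to a map fixing $e_j^*(w_\infty)$. Hence $e_j\to e_j^*(w_\infty)$. ∎

### A.2 THE ORBITS JOINING TWO PLATEAUS

Near $M_k$, use coordinates $(\zeta,s)$ on $E_k$, where

$$s=\big((r_j)_{j\le k},\ (e_j-e_j^*(w))_{j>k}\big).$$

An epoch has the form

$$(\zeta,s)\mapsto\big(\zeta+O(|s|),\ K_{\omega_t}(\zeta)s+O(|s|^2)\big).\tag{12}$$

The finitely many matrices $K_{\omega_t}(\zeta)$ are strict contractions in a common norm. To see this, note that they are block triangular. By the linearization of (11), each step lowers the $\ell^1$ norm of the residual block by at least $c\eta\sum_{j\in B,\,j\le k}|r_j|$. If an epoch lowered it by nothing, no residual would move and all would be zero. So this block is a strict contraction. The other diagonal blocks contract by the last paragraph of Lemma 6. Giving those blocks a small weight produces the common norm.

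This has two consequences. First, products of linearized epochs at a point of $M_k$ are bounded on the tangent space of $E_k$. Second, each such point and parameter has a complex *landing neighborhood*. There, for every order, orbits converge geometrically to $M_k$, and the limit is holomorphic in the initial point and $\pi$.

**Lemma 7 (Transition).** *There are balls $\mathcal X_0,\dots,\mathcal X_n$ about $(w_0,0)$ with the following property. For $\zeta\in\mathcal X_{k-1}$, $\pi\in\mathcal P$, $\omega\in\Omega$ and $T\in\mathbb R$, there are an orbit $(\Psi^k_t)_{t\in\mathbb Z}$ in $E_k$ and a point $\zeta^+\in\mathcal X_k$ such that*

$$\begin{aligned}|\Psi_t^k-m_{k-1}(\zeta)|+|\log a_k(t)-\lambda_k(w)(t-T)|&\le Ce^{-c(T-t)}&&(t\le T),\\|\Psi_t^k-m_k(\zeta^+)|&\le Ce^{-c(t-T)}&&(t\ge T).\end{aligned}\tag{13}$$

*Here $w$ and $w^+$ denote the shared weights in $\zeta$ and $\zeta^+$. The constants are locally uniform in $(\zeta,\pi)$ and uniform in $(\omega,T)$. The orbit is analytic in $(\zeta,\pi,T)$, with derivatives continuous in $\omega$, and*

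$$\Psi_{t+1}^k(\omega,T+1)=\Psi_t^k(\omega^+,T).$$

*The endpoint $\zeta^+$ is a regular function of $(\zeta,\pi,[\omega,T])$. For $j>k$, so is*

$$J_{kj}=\lim_{N\to\infty}\Big\{\sum_{t=-N}^{N-1}\Lambda_{j,t}-(N+T)\lambda_j(w)-(N-T)\lambda_j(w^+)\Big\},\tag{14}$$

*where $\Lambda_{j,t}$ is the logarithm of the multiplier of $a_j$ in epoch $t$ along $\Psi^k$.*

*Proof.* Linearize at $m=m_{k-1}(\zeta)$. Steps not containing $k$ act as the identity on the span of the $a_k$ and $e_k$ directions. The step containing $k$ preserves this span, because its effect on $w$ is $O(a_k^2)$. Its action there is triangular and independent of the rest of the batch. It has eigenvalue $\mu=e^{\lambda_k(w)}>1$ on $a_k$ and contracts $e_k$.

All epochs therefore share an eigenvector $V$ with eigenvalue $\mu$ and $a_k$-component one. Their products are bounded on the complementary tangent space of $E_{k-1}$. So there is a norm in which each has norm at most $\mu$. On a small complex neighborhood of $m$ and of the parameters, every epoch then has Lipschitz constant $K<|\mu|^2$.

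Put $u_t=e^{\lambda_k(w)(t-T)}$. The points $m+u_tV$ satisfy the epoch recursion up to errors $O(|u_t|^2)$. Let $\Psi^{(N)}$ be the true orbit starting from $m+u_{-N}V$ at time $-N$. While $|u_t|$ is below a fixed threshold, summing a geometric series gives

$$|\Psi_t^{(N)}-m-u_tV|\le C|u_t|^2,\qquad|\Psi_t^{(N+1)}-\Psi_t^{(N)}|\le CK^{t+N}|u_{-N}|^2.$$

The second bound is summable in $N$. The limit $\Psi^k$ is holomorphic, continuous in $\omega$, and satisfies the shift identity. Changing the starting points by $O(|u_{-N}|^2)$ does not change it.

For real data, continue the orbit forward. Lemma 6 applies from any sufficiently negative time and gives convergence to $M_k$. Choosing the radii backward from $\mathcal X_n$, and then $\delta_0$, ensures $\zeta^+\in\mathcal X_k$.

Entry into a landing neighborhood at a given time is an open condition in $\omega$ and the complex data. Compactness of $\Omega\times[0,1]$ and the shift identity now give (13), also on complex neighborhoods. The limit (14) converges geometrically at each end separately, so it depends only on the phase. Cauchy's estimates give regularity. ∎

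## B FROM TRANSITIONS TO THE TRAINING MAP

This appendix proves Theorem 2.

### B.1 THE CLOCKS

For arbitrary phases $\rho_1,\dots,\rho_n$, define $\zeta_0=w_0$ and $\zeta_k=\zeta^+(\zeta_{k-1},\pi,\rho_k)$. Let $w_k$ be the shared weights in $\zeta_k$, and put $\Theta=m_n(\zeta_n)$. These functions are regular. Lemma 6 gives $w_k-w_0=O(\delta^2)$, and $d=O(\delta)$ along the whole chain.

Define $\tau_0=0$ and then $\tau_k$ by

$$\sum_{l=0}^{k-1}(\tau_{l+1}-\tau_l)\,\lambda_k(w_l)=1.\tag{15}$$

Uniformly in $\eta$, we have $\lambda_k(w_l)=\lambda_k(w_0)(1+O(\delta^2))$. By (A2), the ratios $\lambda_k(w_0)/\lambda_{k+1}(w_0)$ lie in a compact subset of $(1,\infty)$. Induction gives $\tau_k\lambda_k(w_0)=1+O(\delta^2)$. Hence $0<\tau_1<\dots<\tau_n$ for small $\delta_0$.

Now fix $\eta$ and $\delta>0$, and restrict $y$ to a compact neighborhood of $Y$ in $Y'$. Constants may depend on these choices. Set $T_0=0$ and $J_{0j}=\log(\langle v_j,\xi_j\rangle/\delta)$, and put

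$$\ell_j^0(t)=-L+J_{0j}+t\lambda_j(w_0).$$

Recursively, let $T_k$ be the zero of $\ell_k^{k-1}$ and let $\rho_k=[\omega,T_k]$. For $j>k$, let $\ell_j^k$ be the affine function with slope $\lambda_j(w_k)$ and

$$\ell_j^k(T_k)=\ell_j^{k-1}(T_k)+J_{kj}.$$

Then

$$\sum_{l<k}(T_{l+1}-T_l)\lambda_k(w_l)=L-\sum_{l<k}J_{lk}.$$

This triangular system gives (6), with $\chi_k$ regular. Also $T_k$ and $\zeta_k$ depend on the labels only through $y_1,\dots,y_k$.

Differentiating (6) inductively gives, for $j\le k$,

$$\partial_{y_j}T_k=L^{k-j+1}\{Q_{kj}(y,\rho_{<k})+O(1/L)\},\qquad D_y^2T_k=O(L^{2k-1}),\tag{16}$$

where

$$Q_{kj}=\partial_{y_j}\tau_j\prod_{i=j}^{k-1}\partial_{\rho_i}\tau_{i+1}.$$

Each higher derivative is bounded by a power of $L$. Differentiating (15) at fixed phases shows that $\partial_{y_j}\tau_j<0$, since $\lambda_j$ increases with $y_j$.

### B.2 COMPARISON WITH THE TRUE RUN

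Use the coordinates $\Xi=(w,\log a,e)$. Since $\partial/\partial\log a_j=a_j\partial/\partial a_j$, every derivative of the epoch map in $(\Xi,y)$ is bounded while $(w,a,e)$ stays in a compact subset of its domain.

**An approximate orbit.** Put $N_{-1}=0$, $N_k=\lfloor(T_k+T_{k+1})/2\rfloor$ for $0\le k<n$, and $N_n=\lfloor T_n+L\rfloor$. We define $\hat\Xi_t$ in pieces, with piece $k$ running from $N_{k-1}$ to $N_k$.

Piece $0$ is the orbit in $E_0$ with the true initial values of $w$ and $e$, together with $\log a_j=\ell_j^0(t)$. Each epoch multiplies $e_j$ by $(I+\eta y_jH_j(w_0))/(1+\eta y_j\kappa_j(w_0))$, so $e_j$ decays geometrically.

For $k\ge1$, take $w,e,a_1,\dots,a_k$ from $\Psi^k(\zeta_{k-1},\omega,T_k)$. For $j>k$, let $\log a_j$ have increments $\Lambda_{j,t}$ and backward asymptote $\ell_j^{k-1}$. By (14), its forward asymptote is $\ell_j^k$.

The successive lines for coordinate $j$ have positive slopes and bounded jumps, and they reach zero at $T_j$. The gaps between clocks have order $L$. Hence $a_j\le e^{-cL}$ on piece $k$ for all $j>k$. Each piece therefore satisfies the true recursion up to $O(e^{-cL})$. By (13), consecutive pieces agree to the same accuracy at $N_k$.

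**A polynomial propagator bound.** Any product of consecutive epoch Jacobians along $\hat\Xi$ has norm at most $L^C$. To prove this, remove a window of length $C_2\log L$ around each of $T_0,\dots,T_n$. The Jacobians are bounded, so these windows contribute a power of $L$.

For large $C_2$, each remaining Jacobian is within $O(L^{-3})$ of a plateau matrix

$$\begin{pmatrix}D\mathcal G_{\omega_t}|_{E_k}&0\\ O(1)&I\end{pmatrix}.$$

Here $\mathcal G_{\omega_t}$ is the epoch map, differentiated at $m_k(\zeta_k)$, and the second block consists of $\log a_j$ for $j>k$. By Section A.2, products of $N$ such matrices are $O(1+N)$. Over $O(L)$ epochs, Gronwall's inequality bounds the perturbed products by $CL\exp(CL^2L^{-3})$. This proves the claim.

**Values.** The true and approximate orbits start together. Their difference $\mathsf e_t$ satisfies

$$|\mathsf e_t|\le L^C\sum_{i<t}\big(|\mathsf e_i|^2+e^{-cL}\big).$$

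Induction gives $|\mathsf e_t|\le e^{-cL/2}$ for $t\le N_n$. At time $N_n$ the true orbit is in a landing neighborhood of $M_n$. It therefore converges to zero loss, and (7) holds uniformly in value. The outputs are uniformly bounded at all epochs. Equation (13) also gives $t_k=T_k+O(1)$.

**Derivatives.** The propagator bound holds along the true orbit by the same argument. Each label derivative of $\Xi_t$ solves the linearized recursion, with forcing polynomial in lower derivatives. By induction on its order, it is bounded by a power of $L$. The landing map transfers these bounds to $\theta_\infty$.

Suppose a function is $O(e^{-cL})$ on a ball of radius $L^{-n}$, and each of its derivatives is bounded by a power of $L$. A difference quotient with increment $e^{-cL/2}$ shows that its gradient is $O(e^{-cL/3})$ on the ball of half the radius. Applying this twice proves (7).

By (16), each clock moves by $O(1)$ on such a ball. The same argument therefore gives, for fixed integers $t$ with $t-T_k=O(1)$,

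$$F_k(t;y)=F_k\big(\Psi_t^k(\zeta_{k-1},\omega,T_k)\big)+O(\epsilon^c),\tag{17}$$

with two label derivatives. ∎

## C THE GAINS DO NOT VANISH

### C.1 A SCALAR CALCULATION

For $0<\gamma<0.85$, define

$$g_\gamma(p)=p\big(1+\gamma(1-p)\big)^2,\qquad P_\gamma(s)=\lim_{N\to\infty}g_\gamma^{\circ N}\big((1+\gamma)^{2(s-N)}\big).$$

As in Lemma 7, the limit is analytic in $(\gamma,s)$ and satisfies $P_\gamma(s+1)=g_\gamma(P_\gamma(s))$. Put

$$S_\gamma(T)=\sum_{t\in\mathbb Z}P_\gamma(t-T)\{1-P_\gamma(t-T)\}.$$

**Lemma 8 (Phase dependence).** *The function $S$ is analytic on $(0,0.85)\times\mathbb R$. Its derivative $\partial_TS$ does not vanish identically on any nonempty open subset.*

*Proof.* In the variable $u=\sqrt p$, the recursion is $u^+=u(1+\gamma(1-u^2))$. Thus

$$1-u^+=(1-u)\{1-\gamma u(1+u)\}.$$

On $(0,1.1]$ we have $0<\gamma u(1+u)<1.97$. If $u<1$, then $u<u^+\le u(2-u^2)<1.1$. If $1\le u\le1.1$, then $0.9\le u^+\le1.1$. Every orbit in $(0,1.1]$ therefore converges to the attracting fixed point $1$. The series converges geometrically at both ends, also for nearby complex $(\gamma,T)$. This proves analyticity.

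It remains to find one point where $\partial_TS\ne0$. Take $\gamma=4/5$, so that

$$g(p)=p(1.8-0.8p)^2,\qquad g'(p)=(1.8-0.8p)(1.8-2.4p).$$

On $[0,3/4]$, $g$ increases and $g'$ decreases to zero. Let $p_0=3/4>p_1>p_2>\cdots$ be the backward orbit in this interval. It tends to zero. For very negative $s$, $P'(s)>0$ and $P$ covers a right neighborhood of zero. So there is $s_*$ with $P(s_*-i)=p_i$ and $P'(s_*-i)>0$ for all $i\ge0$.

Since $g'(p_0)=0$, we have $P'(s_*+i)=0$ for $i\ge1$. Therefore

$$-\frac{\partial_TS(-s_*)}{P'(s_*)}=-\frac12+\sum_{i\ge1}\frac{1-2p_i}{g'(p_1)\cdots g'(p_i)}.\tag{18}$$

Evaluating $g$ and $g'$ at the interval endpoints gives the following bounds.

| $i$ | Interval containing $p_i$ | Upper bound on $g'(p_i)$ | Lower bound on term $i$ |
|---|---|---|---|
| 1 | $[0.311,0.313]$ | $1.64$ | $0.228$ |
| 2 | $[0.105,0.107]$ | $2.66$ | $0.180$ |
| 3 | $[0.033,0.035]$ | $3.06$ | $0.069$ |
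| 4 | $[0,0.011]$ | $3.24$ | $0.022$ |
| 5 | $[0,0.011]$ | $3.24$ | $0.006$ |

These five terms sum to at least $0.505$, and all later terms are positive. Thus (18) is positive. ∎

### C.2 TRANSFER TO THE NETWORK

**Lemma 9 (Nonzero gains).** *For almost every $(\eta,\delta)$, the functions $\partial_{\rho_k}\tau_{k+1}$, $k<n$, and $\partial_{\rho_n}\Phi$ are nonzero for $(\mathrm{Leb}\otimes\nu^n)$-almost every $(y,\rho)$.*

*Proof.* A real analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2020). Fix the $n$ order sequences in the phases. By Fubini's theorem, it suffices to show that each function is not identically zero in $(\pi,T_1,\dots,T_n)$, together with $\beta$ in case (T2).

By (9), $w_k-w_{k-1}$ is $\delta^2$ times the sum of $-\eta\sum_{j\in B}r_j\nabla_wF_j$ over the steps of $\Psi^k$. This sum converges geometrically by (13), so it is regular. We evaluate it at $\delta=0$.

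At $\delta=0$ we have $w\equiv w_0$, $e\equiv0$, and $r_j\equiv0$ for $j<k$. Also $F_k=\kappa_ka_k^2/2$ and $\nabla_wF_k=a_k^2\nabla\kappa_k/2$, where $\kappa_k$ and its gradient are evaluated at $w_0$. Whatever the order, $p=F_k/y_k$ is updated once per epoch by $g_{\gamma_k}$, with $\gamma_k=\eta y_k\kappa_k$. We may assume $\gamma_k<0.85$. The limit formula of Lemma 7 gives $p_t=P_{\gamma_k}(t-T_k-s_k)$ for a shift $s_k=s_k(y,\eta)$. Hence

$$w_k-w_{k-1}=\delta^2\,\frac{\eta y_k^2}{\kappa_k}\,S_{\gamma_k}(T_k+s_k)\,\nabla\kappa_k+O(\delta^3),\tag{19}$$

and this expansion can be differentiated in $T_k$.

In equation (15) for $\tau_{k+1}$, only $w_k$ and $\tau_{k+1}$ depend on $\rho_k$. Thus

$$\begin{aligned}\partial_{\rho_k}\tau_{k+1}&=-(\tau_{k+1}-\tau_k)\,\partial_{\rho_k}\log\lambda_{k+1}(w_k)\\&=-\delta^2C_k\,\langle\nabla\kappa_k,\nabla\kappa_{k+1}\rangle\,S'_{\gamma_k}(T_k+s_k)+O(\delta^3),\end{aligned}$$

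with $C_k=C_k(y,\eta)>0$. By (A3) and Lemma 8, this is not identically zero. Equation (19) with $k=n$ treats a test value of kind (T1) in the same way.

For (T2), suppose that $\partial_{\rho_n}\Phi$ vanishes identically. Take $\beta=(s,0,\dots,0)$ and expand in $s$. Then $\psi^{(q)}(w,z_1)$, the degree-$q$ part of $\psi$, has a final value independent of $T_n$. Its change $\Delta\psi^{(q)}$ during transition $n$ is also independent of $T_n$. We compute that change.

Sum (11) for $j=1$ over transition $n$. The residual $r_1$ vanishes at both ends and $a_1\ge c$. So $\eta\sum|r_1|=O(\delta^2)$, where the sum is over steps containing example 1. Along the transition, $\nabla_zF_1=\kappa_1a_1v_1+O(\delta)$. Hence

$$\Delta z_1=(\Delta a_1)v_1+O(\delta^3),\qquad\Delta a_1=O(\delta^2).$$

Put $a=(2y_1/\kappa_1)^{1/2}$. Since $F_1=y_1$ at both ends,

$$\kappa_1a\,\Delta a_1+\tfrac12a^2\langle\nabla\kappa_1,\Delta w\rangle=O(\delta^3).$$

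It follows that

$$\begin{aligned}\Delta\psi^{(q)}&=a^q\langle\nabla b_q,\Delta w\rangle+qa^{q-1}b_q\,\Delta a_1+O(\delta^3)\\&=a^q\kappa_1^{q/2}\big\langle\nabla(b_q/\kappa_1^{q/2}),\Delta w\big\rangle+O(\delta^3).\end{aligned}$$

By (19) and (T2), its $\delta^2$ coefficient is a nonzero multiple of $S_{\gamma_n}(T_n+s_n)$. This contradicts Lemma 8. ∎

## D INDEPENDENT PHASES AND THE NOISE SCALES

Fix hyperparameters for which Lemma 9 holds. Then every $Q_{kj}$ is nonzero almost everywhere. By Birkhoff's theorem and separability, almost every $\omega$ satisfies

$$\frac1T\int_0^Tb([\omega,s])\,ds\longrightarrow\int b\,d\nu\quad\text{for all }b\in C(\mathbb S).\tag{20}$$

Fix such an order.

**Lemma 10 (Independent phases).** *(i) $(y,\rho(y))\Rightarrow(y,U)$.*

*(ii) If $\sigma L^k\to\infty$ and $\sigma L^{k-1}\to0$, then*

$$\big(y,Z,\rho(y),\rho_k(y'),\dots,\rho_n(y')\big)\Rightarrow(y,Z,U,U_k',\dots,U_n').$$

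*All components of each limit are independent.*

*Proof.* Let $b\in C(\mathbb S)$ have mean zero. Write $\rho+s$ for the time translate of $\rho$, and define

$$\bar b_N(\rho)=\frac1N\int_0^Nb(\rho+s)\,ds,\qquad\tilde b_N(\rho)=-\int_0^N(1-s/N)\,b(\rho+s)\,ds.$$

Then $b=\partial_\rho\tilde b_N+\bar b_N$. By (20) and dominated convergence, $\int|\bar b_N|\,d\nu\to0$ as $N\to\infty$.

(i) We add one phase at a time. Suppose the claim holds for $\rho_{<l}$. It suffices to prove

$$\mathbb E[\Gamma(y,\rho_{<l})\,b(\rho_l)]\to0$$

for continuous $\Gamma$. We may assume that $\Gamma$ is continuously differentiable in the labels and times. We may also assume that it is compactly supported where $y\in\operatorname{int}Y$ and $Q_{l1}\ne0$. Indeed, such functions are dense in $L^1$ of the limiting law, and the induction hypothesis controls the approximation error.

On the support of $\Gamma$, (16) gives $|\partial_{y_1}T_l|\ge cL^l$. The total derivative of $\Gamma$ in $y_1$ is $O(L^{l-1})$, and $\partial_{y_1}^2T_l=O(L^{2l-1})$. Integration by parts gives, for fixed $N$,

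$$\mathbb E[\Gamma\,\partial_\rho\tilde b_N(\rho_l)]=-\mathbb E\Big[\tilde b_N(\rho_l)\,\frac{d}{dy_1}\frac{\Gamma}{\partial_{y_1}T_l}\Big]=O(1/L).$$

For the remaining term, cut each line in the $y_1$ direction into $O(L^{l-1})$ intervals of length at most $c'L^{1-l}$. For small $c'$, the second-derivative bound gives $|\partial_{y_1}T_l|\ge cL^l/2$ throughout every interval meeting the support. Change variables to $T_l\in[0,CL]$ on each such interval. This gives

$$\mathbb E|\Gamma\,\bar b_N(\rho_l)|\le\frac CL\int_0^{CL}|\bar b_N([\omega,T])|\,dT,$$

with $C$ independent of $N$. Let $L\to\infty$ using (20), and then let $N\to\infty$. This proves (i).

(ii) We have $y'\in Y$ with probability tending to one. For $i<k$, (16) gives $T_i(y')-T_i(y)\to0$, uniformly for bounded $Z$.

Add the phases $\rho_l(y')$ successively, for $l=k,\dots,n$. Now $\Gamma$ is a function of $(y,Z,\rho(y),\rho_k(y'),\dots,\rho_{l-1}(y'))$. As before, take it continuously differentiable and compactly supported where $y\in\operatorname{int}Y$ and

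$$Q_{l1}\big(y,\rho_{<k}(y),\rho_k(y'),\dots,\rho_{l-1}(y')\big)\ne0.$$

On its support, $|\partial_{Z_1}T_l(y')|\ge c\sigma L^l$. The $Z_1$-derivative of $\Gamma$ times the Gaussian density is $O(1+\sigma L^{l-1})$. Also $\partial_{Z_1}^2T_l(y')=O(\sigma^2L^{2l-1})$. Integration by parts in $Z_1$ bounds the $\partial_\rho\tilde b_N$ term by $O(1/(\sigma L^l)+1/L)$, which tends to zero.

On $Y$, the density of $y'$ is at most that of $y$. So the $\bar b_N$ term is at most $C\,\mathbb E|\bar b_N(\rho_l(y))|$. By (i), this tends to $C\int|\bar b_N|\,d\nu$. Let $N\to\infty$. ∎

**Proof of Theorem 1 for discrete training.** Convergence and the order of transitions were proved in Appendix B. By (7) and (16),

$$\partial_{y_j}f_\infty=L^{n-j+1}\{Q_{nj}\,\partial_{\rho_n}\Phi+O(1/L)\}.$$

The coefficient is bounded. By Lemmas 9 and 10, it converges in law to an almost surely nonzero variable. This proves the second relation in (5).

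At transition $k$, the integer $i=t_k-\lfloor T_k\rfloor$ takes finitely many values. Equation (17) gives the same formula with $n$ replaced by $k$ and $\partial_{\rho_n}\Phi$ replaced by

$$W_i=\partial_TF_k\big(\Psi_i^k(\zeta_{k-1},\tilde\omega,T)\big),$$

where $(\tilde\omega,T)$ represents $\rho_k$ with $T\in[0,1)$. The function being differentiated is analytic in $T\in\mathbb R$. It tends to $0$ as $T\to\infty$ and to $y_k$ as $T\to-\infty$. So each $W_i$ is nonzero almost everywhere. It is also bounded and continuous off a null set. Applying Lemma 10 to $\min_i|W_iQ_{kj}|$ proves the first relation.

For the noise boundary, use $k=n$ for $f_\infty$. By (7), (16) and (17), second derivatives are $O(L^{2k})$ within distance $L^{-k}$ of $y$. At greater distances, use $|\Delta|\le C$ and $|A|\le CL^k$. In both cases,

$$|\Delta-\sigma\langle A,Z\rangle|\le C(\sigma L^k|Z|)^2\qquad(y'\in Y).$$

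With probability tending to one, $y$ is at distance at least $\sqrt\sigma$ from $\partial Y$. The restriction in (3) then retains every $|Z|\le\sigma^{-1/2}$. Since $|A|\asymp L^k$, the condition $\sigma L^k\to0$ implies $\mathcal E\to0$ in probability.

Conversely, suppose $\sigma L^k\ge c$ along a subsequence. Then $\sigma|A|\ge c'$ with probability at least $1/2$. The denominator in (3) is bounded. The numerator is at least

$$\mathbb E_Z\big[(\sigma|\langle A,Z\rangle|-C)_+^2;\ y'\in Y\big],$$

which is bounded away from zero on this event, outside the boundary layer. So $\mathcal E$ does not tend to zero in probability. ∎

**Proof of Theorem 3.** Combine (7), Lemma 10(ii), and $T_i(y')-T_i(y)\to0$ for $i<k$. The variances decrease with $k$ by the law of total variance. If $\mathcal V_n=0$, then $\Phi$ is almost surely constant in its last phase. This would give $\partial_{\rho_n}\Phi=0$ almost everywhere, contrary to Lemma 9. ∎

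**Proof of Corollary 4.** Clip $\hat f_\epsilon$ to a fixed interval containing the range of $f_\infty$. This increases neither its error nor its Lipschitz constant. Choose $\sigma$ with

$$\sigma L^k\to\infty,\qquad\sigma\max\{L^{k-1},\operatorname{Lip}\hat f_\epsilon\}\to0.$$

Put $u=(f_\infty-\hat f_\epsilon)\mathbf1_Y$. Gaussian convolution is positive semidefinite on $L^2$, so

$$\frac1{|Y|}\int\mathbb E_Z\{u(y+\sigma Z)-u(y)\}^2\,dy\le2\,\mathbb E\,u(y)^2.$$

Restrict the left side to $y,y'\in Y$. The increment of $\hat f_\epsilon$ tends to zero in $L^2$. By Theorem 3, the restricted expression tends to $2\mathcal V_k$. This proves the lower bound.

For attainment, take

$$\hat f_\epsilon(y)=\int\Phi(y,\rho_{<k}(y),u_k,\dots,u_n)\,d\nu(u_k)\cdots d\nu(u_n).$$

Its Lipschitz constant is $O(L^{k-1})$ by (16). Its squared error tends to $\mathcal V_k$ by Lemma 10(i). ∎

## E GRADIENT FLOW AND CORRELATED DESIGNS

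**Proof of Theorem 1 for gradient flow.** Let $\varphi^s$ be the flow obtained from the full-batch version of (9) by dividing increments by $\eta$. The one-step estimates of Lemma 6 have constants independent of $\eta$. Dividing them by $\eta$ and letting $\eta\to0$ gives the corresponding differential inequalities. Confinement and transverse contraction therefore hold for the flow. Lemma 7 and Appendix B apply to the epoch map $\varphi^1$, with $\lambda_j(w)=y_j\kappa_j(w)$.

The map $\varphi^s$ commutes with $\varphi^1$ and sends $m+uV$ to $m+e^{\lambda_ks}uV+O(u^2)$. The limit construction in Lemma 7 then gives

$$\varphi^s(\Psi_t^k(T))=\Psi_t^k(T-s).$$

Since $\varphi^s$ fixes $M_k$, the endpoint $\zeta^+$ is independent of $T$. Thus $\Theta$ and all the $\tau_k$ depend only on $y$. Equation (7) gives $\nabla f_\infty=O(1)$. Induction in (6) gives $\nabla T_k=O(L)$, and (17) gives the bound at transition $k$. ∎

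**Proof of Proposition 5.** The updates are (9) with $r=GF-y$. Treat $G$ as a further analytic parameter. On $E_k$ we still have $F_j=0$ and $\nabla F_j=0$ for $j>k$. So the faces remain invariant, and $M_k$, defined using the new residuals, consists of fixed points.

On $M_k$, the active coefficients solve $G_{\le k,\le k}F_{\le k}=y_{\le k}$. For $j>k$, the negative residual is therefore the constant

$$y_j-G_{j,\le k}\,G_{\le k,\le k}^{-1}\,y_{\le k}.$$

It replaces $y_j$ in the rate $\lambda_j$ on that plateau. It is positive for $G$ near $I$, increases with $y_j$, and involves no other inactive label.

Fix $(\eta,\delta)$ for which Lemma 9 holds. The proof of Lemma 7 constructs its objects on a neighborhood of any compact set of data whose orbits enter landing neighborhoods. Lemma 6 supplies this at $G=I$, so the construction extends to $G$ near $I$. The strict inequalities $\tau_k<\tau_{k+1}$ and $\partial_{y_j}\tau_j<0$ persist by compactness. Appendix B then applies with the modified rates, as does the preceding argument for the flow.

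For full-batch training the phases lie in $\mathbb R/\mathbb Z$. At $G=I$, each function in Lemma 9 is nonzero somewhere in $Y\times(\mathbb R/\mathbb Z)^n$. It remains nonzero at that point for nearby $G$, and hence almost everywhere by analyticity. Appendix D now gives the remaining conclusions. ∎
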